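\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,csquotes}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{defin}{Definition}
\newtheorem{example}{Example}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\eps}{\varepsilon}
\newcommand{\av}[1]{\langle #1\rangle}

\title{When Does a Better Algorithm Hurt?\\
Paradox and Immunity in Monoculture with Many Firms}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Kleinberg and Raghavan proved that two firms can find it strictly dominant to share a more accurate ranking algorithm, and yet both hire worse candidates than they would with independent human evaluators. Under Mallows noise, this paradox occurs for every distribution of candidate values. They left the case of $k>2$ firms open. We determine, up to constants depending on $k$, the range in which their theorem extends. With $n$ candidates and human accuracy $\phi$, it holds for every distribution when $n(1-1/\phi)\le c_k$, and fails for some distribution whenever $n(1-1/\phi)\ge C_k$.

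We also classify individual markets, both at the critical scale $\phi=1+O(1/n)$ and for large $\phi$. In each regime, the sign of one explicit quantity separates two extremes. Either the paradox occurs in dominant strategies, or the market is \emph{immune}: for every more accurate algorithm, every coarse correlated equilibrium strictly improves welfare, and so does no-regret learning. For uniform values and $\phi=e^{B/n}$, with $B$ and then $n$ large, the market is paradoxical with up to $28$ firms and immune with $30$ or more.
\end{abstract}

\section{Introduction}

The following situation illustrates our question.
\begin{displayquote}
Priya recruits for one of $k$ hospitals, each of which will hire one of the same $n$ graduates. Every hospital has a committee that ranks the graduates and makes its own mistakes. A vendor now offers a ranking that is more accurate than any committee's, but every customer receives the same list. Priya knows that the vendor's favorites may be gone by the time her turn comes. If she and her competitors each learn to use whichever source serves them best, can the vendor's arrival leave the hospitals worse off?
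\end{displayquote}

For two hospitals and Mallows noise, it always can. Kleinberg and Raghavan \cite{KR} showed that for every value distribution and every human accuracy, some more accurate algorithm is strictly dominant and lowers welfare. They found a three-firm instance numerically, and posed the extension to $k>2$ firms as an open question \cite[Section 4]{KR}.

A third firm introduces a new effect. When one firm adopts an accurate ranking, it takes good candidates away from later firms. When two firms adopt the \emph{same} ranking, they overlook the same good candidates, and a third firm can hire them. We compute both effects. Their comparison governs all equilibria at once, including mixed and correlated ones in which only some firms adopt.

Section \ref{sec:related} reviews earlier work, and Section \ref{sec:model} defines the game. Section \ref{sec:tools} develops a swapping argument for rankings and a test that applies to every equilibrium. Section \ref{sec:dich} contains the two classification theorems, for large pools (Section \ref{sec:large}) and for accurate evaluators (Section \ref{sec:accurate}). Section \ref{sec:threshold} answers the question of \cite{KR} by locating the threshold up to which the paradox is universal. Section \ref{sec:discussion} describes what remains open. Complete proofs are in Appendix \ref{app}.

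\section{Related work}\label{sec:related}

Our model is that of \cite{KR}. The closest later work is by Kleinberg, Sinanaj and Tardos \cite{KST}, who prove a tight price of anarchy of $2$ in a generalization with any number of firms and nonnegative values. Their bound compares equilibria with the optimal profile. It does not say whether introducing the algorithm raises or lowers welfare, which is our question.

Other models of shared predictions include two-sided matching \cite{PG}, competing classifiers \cite{JJSH}, and firms that choose strategically whom to pursue \cite{BBC}. Bommasani et al.\ \cite{Bom} study the homogenization of outcomes for individuals. Hedden and Raghavan \cite{HR} assess the main objections to monoculture.

We use two existing techniques. The first exchanges two items of a Mallows ranking and counts inversions. Donahue, Gollapudi and Kollias \cite{DGK} use such an exchange, their best-item mapping, to pair the successes and failures of a human choosing from an algorithm's shortlist. Exchanges also appear in \cite{KR} and \cite[Proposition 1]{KST}. The first inequality in Lemma \ref{lem:swap} is this known argument, and the second is a quantitative refinement. The second technique sums deviation constraints to control all coarse correlated equilibria, as in Roughgarden's smoothness framework \cite{Rou}. The scaling $\phi=1+\Theta(1/n)$ of the Mallows model was studied by Starr \cite{Sta}.

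\section{Models and notation}\label{sec:model}

\subsection{Hiring model}

There are $k\ge2$ firms and $n>k$ candidates, labeled $[n]=\{1,\dots,n\}$ from best to worst. Each firm either uses its own human ranking or \emph{adopts} the common algorithmic ranking. The firms then move in uniformly random order, and each hires the first available candidate in its chosen ranking. Hiring candidate $i$ has expected value $v_i$.

Let $u_A(m)$ and $u_H(m)$ be a firm's payoffs from the algorithm and from its human when $m$ other firms adopt. With $M$ adopters in total, let $W_M$ be the \emph{welfare}, the sum of all payoffs. The profile $M=k$ is \emph{monoculture}. Define the adopters' \emph{gain} and the \emph{externality} by
\[
G_M=M\bigl(u_A(M-1)-u_H(M-1)\bigr),\qquad X_M=W_M-W_0-G_M,
\]
with $G_0=0$. Adoption is strictly dominant exactly when $G_1,\dots,G_k>0$.

Let $T_t$ be the set hired in the first $t$ turns. Let $F(T)$ be the expected value of a human's choice when $T$ has been hired. Events before a firm's turn do not depend on its own strategy. Thus $G_M$ is the expected total amount by which the adopters' hires exceed $F$, and
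\begin{equation}\label{eq:ext}
X_M=\sum_{t=0}^{k-1}\bigl(\E_M F(T_t)-\E_0F(T_t)\bigr),
\end{equation}
where the subscript gives the number of adopters.

A \emph{coarse correlated equilibrium} (CCE) is a distribution over strategy profiles at which no firm gains by committing to a fixed strategy. All pure and mixed Nash equilibria are CCEs. So are all limit points of the empirical play of no-regret learners \cite{CL}.

\begin{defin}
A market is specified by $n$, $k$, $v$ and the human accuracy. It is \emph{paradoxical} if, for some more accurate algorithm, adoption is strictly dominant and $W_k<W_0$. It is \emph{immune} if, for every more accurate algorithm, every CCE has expected welfare strictly greater than $W_0$.
\end{defin}

Immunity asks for much more than the absence of the paradox, because it also excludes harm from partial or randomized adoption.

\subsection{Assumptions}

As in \cite{KR}, the rankings are independent of each other and of the realized values. A value distribution therefore matters only through its vector $v$ of expected order statistics. We allow any nonconstant, nonincreasing $v$. Shifting $v$ or multiplying it by a positive constant changes none of our conclusions. In all asymptotic statements, $k$ is fixed.

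\subsection{Noise model}

A Mallows ranking \cite{Mal} of a set $U\subseteq[n]$ with parameter $\theta$ gives each ordering probability proportional to $e^{-\theta\cdot\mathrm{inv}}$. Here $\mathrm{inv}$ counts the incorrectly ordered pairs. Humans have parameter $\beta>0$, and the algorithm has parameter $\alpha>\beta$. We write
\[
\phi=e^\beta,\qquad q=1/\phi,\qquad \eps=1-q,\qquad
Z_s(\theta)=\sum_{j=0}^{s-1}e^{-\theta j},\qquad Z_s=Z_s(\beta).
\]
We use two standard facts \cite{FV,DPR}.
\begin{itemize}
\item[(M1)] Among $s$ candidates, the $a$th best is ranked first with probability $e^{-\theta(a-1)}/Z_s(\theta)$. Given any prefix, the rest is a Mallows ranking of the remaining candidates. In a ranking of $[n]$, the top $t$ candidates form the set $T$ with probability proportional to $e^{-\theta\sum_{i\in T}i}$.
\item[(M2)] Deleting the best or the worst candidate leaves a Mallows ranking that is independent of the deleted candidate's position. The worst candidate is in position $j$ with probability proportional to $e^{\theta j}$.
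\end{itemize}
We reveal the algorithm's list only as far as the latest adopter's hire. The \emph{state} before a turn is $(S,U)$, where $S$ is the available set and $U\supseteq S$ is the unread set. By (M1), given the history, the unread list is a Mallows ranking of $U$.

\section{Preliminary tools: swaps and a test for all equilibria}\label{sec:tools}

The first lemma measures how a candidate who is already hired helps a ranking separate those who remain.

\begin{lemma}\label{lem:swap}
Let $S=\{i_1<\dots<i_s\}\subseteq U$. Let $h_a$ be the probability that $i_a$ is the first member of $S$ in a Mallows ranking of $U$ with parameter $\beta$. Then $h_{a+1}\le qh_a$. If some $m\in U$ satisfies $i_a<m<i_{a+1}$, then $h_{a+1}\le q(1-\eps/4)h_a$.
\end{lemma}

\begin{example}
Let $n=3$ and $\alpha=\beta$, and suppose an adopter has hired candidate $2$. A second adopter chooses $3$ over $1$ with odds $q$. For a human, the odds are $(2q^2+q^3)/(1+2q)$, because placing $3$ above $1$ takes at least two inversions.
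\end{example}

Call a function $\psi$ on sets of a given size \emph{monotone} if it does not decrease when a member $i+1$ is replaced by a nonmember $i$. Write $T+i$ for $T\cup\{i\}$. Let $T_t^\theta$ be the set of the first $t$ hires under monoculture with parameter $\theta$.

\begin{lemma}\label{lem:compare}
Suppose that at every turn, conditionally on the past, a hiring process chooses among the available candidates $i_1<\dots<i_s$ with probabilities satisfying $h_{a+1}\le qh_a$. Put $g_a=q^{a-1}/Z_s$. For every monotone $\psi$,
\[
\E\psi(T_t)-\E\psi(T_t^\beta)\ \ge\
\E\sum_{a<b}(h_ag_b-h_bg_a)\bigl(\psi(T_{t-1}+i_a)-\psi(T_{t-1}+i_b)\bigr).
\]
The right side refers to turn $t$, and all its terms are nonnegative. In particular, $W_k$ is nondecreasing in $\alpha$, and $W_k\le W_0$ at $\alpha=\beta$.
\end{lemma}

In the regimes we study, an adopter gains from the algorithm's accuracy advantage, measured by a number $x$. It loses one unit for each other adopter. Other firms pay for a share $\kappa P$ of the gain, and recover a share $\kappa Q$ of the loss. The next lemma shows that comparing these shares is enough.

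\begin{lemma}\label{lem:test}
Let $\alpha(x)$ be continuous and strictly increasing on $[0,x_0]$, with $\alpha(0)=\beta$. Suppose adoption is strictly dominant for all $\alpha\ge\alpha(x_0)$. Let $\sigma,\kappa>0$, $P,Q\ge0$, $L=\max(1,P,Q)$ and $0<\delta\le1/(4k)$, with $\kappa(P+3L\delta)\le1$. Suppose that for $1\le M\le k$ and $0\le x\le x_0$,
\[
\left|\frac{G_M}{\sigma M}-\bigl(x-(M-1)\bigr)\right|
\quad\text{and}\quad
\left|\frac{X_M}{\kappa\sigma M}+\bigl(Px-Q(M-1)\bigr)\right|
\]
are both at most $\delta(x+M-1)$. If $P-Q>6L\delta$, the market is paradoxical. If $Q-P>6L\delta$, it is immune.
\end{lemma}

\section{Paradox or immunity}\label{sec:dich}

\subsection{Large candidate pools}\label{sec:large}

Let $I$ be a human's first choice, so that $\Pr(I=i)=w_i:=q^{i-1}/Z_n$. Put $\omega_i=nw_i$, and shift $v$ so that $\E v_I=0$. Define
\[
\rho_1=\frac{\Cov(I,\omega_Iv_I)}{\Cov(I,v_I)},\qquad
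\rho_2=\frac{\Cov(\omega_I,\omega_Iv_I)}{\Cov(\omega_I,v_I)},\qquad
\Gamma=3(k-1)\rho_1-2(k-2)\rho_2 .
\]
The index $\Gamma$ can be computed in $O(n)$ arithmetic operations.

\begin{theorem}\label{thm:large}
For every $k\ge2$ and $B>0$, there is a constant $K$ such that the following holds for all $n>k$, all $\beta\le B/n$ and all $v$. If $\Gamma>K/n$, the market is paradoxical. If $\Gamma<-K/n$, it is immune.
\end{theorem}

\begin{proof}[Proof sketch]
We expand the likelihood ratio between an adopter's choice and a human's. It has one term for the accuracy advantage and one for each entry already read. Substituting into \eqref{eq:ext} verifies Lemma \ref{lem:test} with $P=3(k-1)\rho_1$, $Q=2(k-2)\rho_2$ and $\delta=O(1/n)$. The factor $k-2$ appears because recovering a loss requires two adopters and a third firm.
\end{proof}

\begin{corollary}\label{cor}
Fix $k\ge3$.
\begin{enumerate}
\item[(a)] For all large $n$, every market with $\phi^n\le3/2$ is paradoxical.
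\item[(b)] Fix $B\ge6$ and let $\phi=e^{B/n}$. For all large $n$, the market is immune for every $v$ in a neighborhood of $(1,\dots,1,0)$.
\item[(c)] Let the values be i.i.d.\ uniform, and let $\phi=e^{B/n}$. For every sufficiently large $B$, and then all large $n$, the market is paradoxical if $k\le28$ and immune if $k\ge30$.
\end{enumerate}
\end{corollary}

Up to shifting and scaling, every neighborhood of $(1,\dots,1,0)$ contains vectors arising from continuous i.i.d.\ values. To obtain one, give each candidate value $0$ with a sufficiently small probability and value $1$ otherwise. Then add sufficiently small continuous noise.

\subsection{Accurate evaluators}\label{sec:accurate}

When mistakes are rare, the same dichotomy holds, and it depends on at most five of the values.

\begin{theorem}\label{thm:accurate}
Fix $n>k\ge2$ and a strictly decreasing $v$. For all sufficiently large $\phi$, the market is paradoxical if
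\[
\frac{v_{k-1}-v_k}{v_k-v_{k+1}}>\frac{v_2-v_k}{v_1-v_{k+1}},
\]
and immune if the reverse strict inequality holds.
\end{theorem}

\begin{proof}[Proof sketch]
To leading order, sharing matters only when two consecutive adopters pass over the same candidate. Every such event costs an adopter. It costs society only at the last turn, since otherwise the next firm hires that candidate. The same distinction applies to gains from accuracy, and Lemma \ref{lem:test} compares the resulting shares.
\end{proof}

For example, four firms with $v=(10,9,5,4,0)$ are immune for large $\phi$, whereas uniform values are always paradoxical for large $\phi$. Together with Corollary \ref{cor}, this shows that immunity is not monotone in human accuracy. A large uniform market with $30$ firms is paradoxical at low accuracy, immune at some higher accuracies, and paradoxical again at very high accuracy.

\section{The threshold for a universal paradox}\label{sec:threshold}

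We now ask when the paradox holds for every distribution, with no restriction on $n$ or $\phi$. Small pools need a separate argument.

\begin{lemma}\label{lem:noisy}
For all $n>k\ge2$, there is $\beta_0>0$ such that every market with $\beta\le\beta_0$ is paradoxical.
\end{lemma}

\begin{theorem}\label{thm:threshold}
For every $k\ge3$, there are constants $0<c_k<C_k$ with the following properties for all $n>k$ and $\phi>1$.
\begin{enumerate}
\item[(a)] If $n(1-1/\phi)\le c_k$, the market is paradoxical for every $v$.
\item[(b)] If $n(1-1/\phi)\ge C_k$, there is a neighborhood of $v=(1,\dots,1,0)$ in which no market is paradoxical. In these markets, $W_k>W_0$ for every $\alpha>\beta$ at which monoculture is a Nash equilibrium.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof sketch]
Part (a) combines Lemma \ref{lem:noisy} with Corollary \ref{cor}(a). In part (b), an accuracy advantage of order $q\eps/n$ already makes monoculture beneficial. Lemmas \ref{lem:swap} and \ref{lem:compare} show that adopters with a smaller advantage leave a better pool than humans do. Whenever monoculture is harmful, a firm therefore gains by leaving it.
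\end{proof}

\section{Discussion and future work}\label{sec:discussion}

With at least three firms, the monoculture paradox is universal only while $n(1-1/\phi)$ is bounded. In the two regimes we classified, and away from their boundaries, a market either admits harm in dominant strategies or admits no harmful equilibrium at all.

Our results have limits. They determine the sign of the welfare change, which can be small in these regimes. They do not classify every $v$ at intermediate accuracy, and Theorem \ref{thm:threshold}(b) controls only the monoculture equilibrium there. Boundary cases, such as $k=29$ in Corollary \ref{cor}(c), need finer expansions. It would also be interesting to find sharp threshold constants and to let $k$ grow with $n$.

\appendix
\section{Proofs}\label{app}

\begin{proof}[Proof of Lemma \ref{lem:swap}]
Suppose $i<j$ and $i$ precedes $j$. Exchanging them adds $1+2N$ inversions, where $N$ counts the candidates lying between them in both label and position. Let $E_a$ be the event that $i_a$ is first among $S$. Exchanging $i=i_a$ and $j=i_{a+1}$ is a bijection from $E_a$ to $E_{a+1}$, so
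\[
h_{a+1}=q\,\E[q^{2N}\mathbf 1_{E_a}]\le qh_a .
\]

Now suppose $i<m<j$ with $m\in U$. Exchanging $i$ and $m$ injects the rankings in $E_a$ with $m$ before $i$ into more likely rankings in $E_a$ with $i$ before $m$. Among the latter, exchanging $m$ and $j$ injects those with $j$ before $m$ into more likely ones with $m$ before $j$. The order $i,m,j$ therefore carries at least a quarter of the probability of $E_a$. It forces $N\ge1$, so $h_{a+1}\le qh_a(1-(1-q^2)/4)\le q(1-\eps/4)h_a$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:compare}]
For probability vectors $h,g$ and any numbers $\psi_a$,
\begin{equation}\label{eq:pairs}
\sum_a(h_a-g_a)\psi_a=\sum_{a<b}(h_ag_b-h_bg_a)(\psi_a-\psi_b).
\end{equation}
Take $\psi_a=\psi(T+i_a)$. Both $\psi_a$ and $h_a/g_a$ are nonincreasing, so all terms are nonnegative.

The function $A\psi(T)=\sum_ag_a\psi(T+i_a)$ is monotone. Indeed, suppose $T'$ arises from $T$ by replacing $i+1$ with $i$. Adding the $a$th best available candidate to each gives either equal sets or sets related by the same replacement. By induction on $t$,
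\[
\E A\psi(T_{t-1})\ge\E A\psi(T^\beta_{t-1})=\E\psi(T_t^\beta).
\]
Adding the expectation of \eqref{eq:pairs} proves the inequality.

For the last claims, take $\psi(T)=\sum_{i\in T}v_i$. The hypothesis holds for humans by Lemma \ref{lem:swap}, and for monoculture with any larger parameter by (M1). Since $\beta$ was arbitrary, both claims follow.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:test}]
\textbf{Paradox.} The gain $G_k$ is negative at $0$ and positive at $x_0$. Let $x^*$ be its largest zero in $[0,x_0]$, and put $D=x^*+k-1$. Then $|x^*-(k-1)|\le\delta D$, so $x^*\ge(k-1)\frac{1-\delta}{1+\delta}$. Since
\[
\left(\frac{1-\delta}{1+\delta}\right)^2\ge1-4\delta>\frac{k-2}{k-1},
\]
we have $(1-\delta)x^*>(1+\delta)(k-2)$. Hence $G_M(x^*)>0$ for $1\le M<k$. Also, $x^*\ge(1-\delta)D/2$ and $k-1\le(1+\delta)D/2$, which give
\[
X_k(x^*)\le-\kappa\sigma kD\bigl((P-Q)/2-L\delta-\delta\bigr)<0 .
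\]
By continuity, just above $x^*$ all gains are positive and $W_k-W_0=G_k+X_k<0$.

\textbf{Immunity.} Let $0<x\le x_0$ and $\nu=P+3L\delta$, so that $\nu<Q\le L$. For $M\ge1$,
\[
\frac{X_M+\kappa\nu G_M}{\kappa\sigma M}\ge
\bigl(\nu-P-\delta(1+\nu)\bigr)x+\bigl(Q-\nu-\delta(1+\nu)\bigr)(M-1)>0 .
\]
Thus $W_M-W_0\ge(1-\kappa\nu)G_M$ for all $M$, strictly unless $M=0$.

In a CCE, summing the firms' constraints for committing to a human gives $\E G_M\ge0$. A CCE is not concentrated on $M=0$, because $G_1>0$. Since $\kappa\nu\le1$, it follows that $\E W_M>W_0$.

For $\alpha\ge\alpha(x_0)$, strict dominance makes monoculture the only CCE. We have just shown that $W_k>W_0$ at $\alpha(x_0)$, and Lemma \ref{lem:compare} extends this to larger $\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:large}]
All implied constants depend only on $k$ and $B$. Write $\av f=\sum_iw_if_i$, and normalize so that $\av v=0$ and $\av{|v|}=1$. Note that $e^{-B}\le\omega_i\le e^B$. Define
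\[
z_i=\frac{\E I-i}{n},\qquad
\chi(c,i)=\mathbf 1\{c<i\}-\Pr(I>c),\qquad
y_i=-\sum_cw_c\chi(c,i).
\]
Each of $z$, $y$ and $\chi(c,\cdot)$ has mean zero. We have $y_i-y_{i+1}=w_i$ and $\omega_i-\omega_{i+1}=n\eps w_i$, so $y$ is an increasing affine function of $\omega$. Therefore
\[
\rho_1=\av{z\omega v}/\av{zv},\qquad \rho_2=\av{y\omega v}/\av{yv}.
\]

\textbf{Step 1: basic bounds.} Take a distribution on at least $n/2$ candidates whose point probabilities are within a factor $2e^B$ of each other. Split its support into a better part and a worse part, both nonempty. Then
\begin{equation}\label{eq:split}
\E[z\mid\text{better}]-\E[z\mid\text{worse}]\ge c_0:=e^{-2B}/16 .
\end{equation}
Indeed, the difference is at least $1/4$ under the uniform distribution on the support. It is an average of positive differences over pairs, and reweighting reduces each pair's probability by a factor of at most $4e^{2B}$.

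A centered indicator of an initial segment of mass $p$ has mean absolute value $2p(1-p)$. By \eqref{eq:split}, its covariance with $z$ is at least $c_0p(1-p)$. Since $v$ is a nonnegative combination of such indicators, $c_0/2\le\av{zv}\le1$. Comparing the increments of $y$ and $z$ gives $e^{-B}\le\av{yv}/\av{zv}\le e^B$.

We also claim that
\begin{equation}\label{eq:rho}
\omega_n\le\rho_1,\rho_2\le\omega_1 .
\end{equation}
Let $f\ge0$ be nonincreasing. Then $\av{fv}\ge0$. The product $fv$ is nonincreasing where $v\ge0$, and nonpositive afterwards. So $fv-\av{fv}$ is nonnegative on an initial segment and nonpositive on the rest. It follows that $\av{gfv}\ge0$ for every nonincreasing $g$ of mean zero. Reversing the order and negating $g$ and $v$ gives the same conclusion for nondecreasing $f\ge0$. Taking $f=\omega-\omega_n$ and $f=\omega_1-\omega$ proves \eqref{eq:rho}.

In particular, $|\Gamma|\le3ke^B$. By increasing $K$, we may assume that $n$ is large.

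\textbf{Step 2: one turn.} Put $\alpha=\beta(1+\tau/n)$, where $0\le\tau\le\tau_0:=3k/c_0$. Let $p_\theta(i\mid S,U)$ be the probability that $i$ is first among $S$ in a Mallows ranking of $U$, where $\theta\in[\beta,\alpha]$. Condition on the sequence $l$ of unavailable candidates that precede $i$. By (M1),
\[
p_\theta(i\mid S,U)=\frac{e^{-\theta|\{j\in U:j<i\}|}}{Z_{|U|}(\theta)}\bigl(1+R_\theta^U(i)\bigr),
\]
where
\[
R^U_\theta(i)=\sum_{l\ne\emptyset}\Pr(\text{the ranking begins with }l)\,
e^{\theta|\{c\in l:c<i\}|}\,\frac{Z_{|U|}(\theta)}{Z_{|U|-|l|}(\theta)} .
\]
The sum is over sequences of distinct members of $U\setminus S$, so it has $O(1)$ terms. Each is $O(1/n)$ and has logarithmic derivative $O(n)$ in $\theta$. Each depends on $i$ only through a factor $1+O(\beta)$. Hence $R=O(1/n)$, $\partial_\theta R=O(1)$, and $R$ varies with $i$ by $O(\beta/n)$. For a human, this gives
\begin{equation}\label{eq:human}
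p_\beta(i\mid S,[n])=\frac{w_i}{\sum_{j\in S}w_j}\bigl(1+O(\beta/n)\bigr).
\end{equation}

Let $C=[n]\setminus U$ be the read set. Put $\xi_C(i)=\tau z_i+\sum_{c\in C}\chi(c,i)$ and $\eta_C=\tau+\mathbf 1\{C\ne\emptyset\}$. We claim that
\begin{equation}\label{eq:ratio}
\frac{p_\alpha(i\mid S,U)}{p_\beta(i\mid S,[n])}=1+\beta\xi_C(i)+O(\beta\eta_C/n).
\end{equation}
As a function of $i$, the left side is proportional to
\[
\exp\Bigl(\beta\tau z_i+\alpha\sum_{c\in C}\chi(c,i)\Bigr)\,
\frac{1+R^U_\alpha(i)}{1+R_\beta^{[n]}(i)} .
\]
The exponential is $1+\beta\xi_C(i)+O(\beta\eta_C/n)$. If $C=\emptyset$, the fraction is $1+O(\beta\tau/n)$ by the derivative bound. Otherwise it is a constant times $1+O(\beta/n)$. Finally, $\xi_C$ has mean $O(\eta_C/n)$ under \eqref{eq:human}, since $\av{\xi_C}=0$. Normalization therefore contributes a factor $1+O(\beta\eta_C/n)$, which proves \eqref{eq:ratio}.

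\textbf{Step 3: dominance for large $\alpha$.} Let $\alpha_0=\beta(1+\tau_0/n)$. With $U=S$ and $\tau=\tau_0$, the ratio \eqref{eq:ratio} is within $\beta k$ of $1+\beta\tau_0z_i$. By \eqref{eq:split}, its mean under the human's law is strictly larger on the better part of any split of $S$ than on the worse part. So $p_{\alpha_0}(\cdot\mid S,S)$ gives each nonempty proper initial segment of $S$ strictly more probability than the human does.

By Lemma \ref{lem:swap} and \eqref{eq:pairs}, an adopter with any $\alpha\ge\alpha_0$ and any $U\supseteq S$ does at least as well as $p_{\alpha_0}(\cdot\mid S,S)$. Adoption is thus weakly better in every state and strictly better at the first turn. It is strictly dominant.

\textbf{Step 4: gains.} Return to $\tau\le\tau_0$. Fix $M\ge1$ and the order of the firms. Put $\eta=\tau+M-1$, so that $\eta_C\le\eta$ at every adopter's turn.

By Step 2, each sequence of distinct hires $c_1,\dots,c_t$ has probability $(1+O(1/n))\prod_aw_{c_a}$. Histories in which an adopter skips an entry correspond to the terms $l\ne\emptyset$, and account for an $O(1/n)$ fraction of this probability. Conditionally on the hires, $C$ therefore equals the set of earlier adopters' hires with probability $1-O(1/n)$. For the first adopter, $C=\emptyset$ exactly.

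By \eqref{eq:human} and \eqref{eq:ratio}, an adopter's conditional gain when $T$ has been hired is
\[
\beta\av{v\xi_C}+O\Bigl(\frac{\beta\eta}{n}\Bigl(1+\sum_{c\in T}|v_c|\Bigr)\Bigr).
\]
Since $\E\sum_{c\in T}|v_c|=O(1)$, the $j$th adopter gains $\beta(\tau\av{zv}-(j-1)\av{yv}+O(\eta/n))$ in expectation. Summing over $j$ gives
\begin{equation}\label{eq:G}
G_M=\beta M\Bigl(\tau\av{zv}-\frac{M-1}{2}\av{yv}+O(\eta/n)\Bigr).
\end{equation}

\textbf{Step 5: externalities.} Let $J$ be the set of adopters' turns among the first $t$. Average \eqref{eq:ratio} over $C$ given the earlier hires, and multiply over the turns. This gives
\[
\frac{\Pr_M(c_1,\dots,c_t)}{\Pr_0(c_1,\dots,c_t)}=1+\beta\,\Xi+O(\beta\eta/n),
\qquad
\Xi=\tau\sum_{a\in J}z_{c_a}+\sum_{\substack{a,b\in J\\ b<a}}\chi(c_b,c_a).
\]
By \eqref{eq:human}, $\av v=0$ and $\beta\le B/n$,
\[
F(T)=-\frac1n\sum_{c\in T}\omega_cv_c+O\Bigl(\frac{1+\sum_{c\in T}|v_c|}{n^2}\Bigr).
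\]
Consequently,
\[
\E_MF(T_t)-\E_0F(T_t)=-\frac\beta n\,\E\Bigl[\Xi\sum_{d\le t}\omega_{c_d}v_{c_d}\Bigr]+O(\beta\eta/n^2),
\]
where the $c_d$ on the right are independent with law $w$. Sequences with repetitions are absorbed in the error term, because $\Xi=O(\eta)$ and $\E[|v_{c_d}|\mathbf 1\{\text{repetition}\}]=O(1/n)$.

Since $z$ and $\chi(c,\cdot)$ have mean zero, only terms with $d=a$ survive. Each member of $J$ contributes $\tau\av{z\omega v}$ to the expectation, and each pair contributes $-\av{y\omega v}$. Sum over $t<k$ and average over the order of the firms. The number of members becomes $\frac Mk\binom k2$, and the number of pairs becomes $\frac{M(M-1)}{k(k-1)}\binom k3$. By \eqref{eq:ext},
\begin{equation}\label{eq:X}
X_M=-\frac{\beta M}{n}\Bigl(\frac{k-1}{2}\tau\av{z\omega v}
-\frac{(k-2)(M-1)}{6}\av{y\omega v}+O(\eta/n)\Bigr).
\end{equation}

Steps 1 and 3, with \eqref{eq:G} and \eqref{eq:X}, verify the hypotheses of Lemma \ref{lem:test} for
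\[
x=\frac{2\tau\av{zv}}{\av{yv}},\quad
\sigma=\frac{\beta\av{yv}}2,\quad
\kappa=\frac1{6n},\quad
P=3(k-1)\rho_1,\quad Q=2(k-2)\rho_2 .
\]
Here $\delta=O(1/n)$, $L=O(1)$ and $P-Q=\Gamma$, which proves the theorem.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor}]
(a) Here $1\le\omega_1\le\frac32\omega_n$. By \eqref{eq:rho}, $\Gamma\ge3(k-1)\omega_n-3(k-2)\omega_n\ge2$.

For the other parts, let $n\to\infty$ with $\beta=B/n$. Then $\beta I$ converges in law to a variable $Y$ with density $f(y)=e^{-y}/(1-e^{-B})$ on $[0,B]$. Jointly, $\omega_I$ converges to $Bf(Y)$. Let $H$ be the distribution function of $Y$ and $b=1/(e^B-1)$. Then $f=b+1-H$, so $f(Y)$ is uniform on $[b,b+1]$.

(b) The centered vector is $v_i=w_n-\mathbf 1\{i=n\}$. For $g_i=i$ or $g_i=\omega_i$, direct substitution gives
\[
\frac{\Cov(g_I,\omega_Iv_I)}{\Cov(g_I,v_I)}=\omega_n+\frac{\Cov(g_I,\omega_I)}{\E g_I-g_n}.
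\]
Thus $\rho_2/B\to b+1/6$ and $\rho_1/B\to b+\Cov(Y,H(Y))/(B-\E Y)$. We have $\E Y\le1$ and
\[
\Cov(Y,H(Y))=\frac12\int_0^BH(1-H)\,dy=\frac12\int_0^1\frac{u(1-u)}{b+1-u}\,du\le\frac14 .
\]
For $B\ge6$, the limit of $3\rho_1/B$ is at most $3b+3/20<b+1/6$. Since $k-1\le2(k-2)$, the limit of $\Gamma$ is negative. For each large $n$, the inequality $\Gamma<-K/n$ persists near $v$ by continuity.

(c) Uniform order statistics are affine in $i$, so the centered value is proportional to $\E Y-Y$ in the limit. As $B\to\infty$, $Y$ becomes standard exponential. By dominated convergence,
\[
\frac{\rho_1}{B}\to\E[e^{-Y}(1-Y)^2]=\frac14,\qquad
\frac{\rho_2}{B}\to\frac{\Cov(e^{-Y},e^{-Y}(1-Y))}{\Cov(e^{-Y},1-Y)}
=\frac{2/9-1/8}{1/4}=\frac7{18}.
\]
Hence $\Gamma/B\to3(k-1)/4-7(k-2)/9=(29-k)/36$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:accurate}]
Put $a=e^{-\alpha}\le q$. All payoffs are smooth functions of $(a,q)\in[0,1]^2$. Implied constants may depend on $n$, $k$ and $v$. Define
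\[
d_1=v_k-v_{k+1},\quad D_1=v_1-v_{k+1},\quad
d_2=v_{k-1}-v_{k+1},\quad D_2=\sum_{t=2}^k(v_{t-1}-v_{t+1}).
\]
Note that $D_2=D_1+v_2-v_k$.

Suppose the rankings contain exactly one inversion in total, which exchanges $j$ and $j+1$. If turn $j$ uses the affected ranking, it hires $j+1$, and the next turn, if there is one, hires $j$. Every other hire is in the correct order. This observation determines both expansions below.

\textbf{Accuracy.} At $q=0$, each adjacent inversion of the algorithm has probability $a+O(a^2)$. A given turn belongs to an adopter with probability $M/k$. At $(0,0)$, we therefore have
\[
\partial_aG_M=-\frac MkD_1,\qquad \partial_aW_M=-\frac Mkd_1 .
\]

\textbf{Sharing.} Let $a=q$. For $M=1$, we have $G_1=0$ and $W_1=W_0$ exactly. For general $M$, compare an adopter's choice at turn $t$ with a human's choice in the same state. If $T_{t-1}=[t-1]$, the two laws coincide by (M2). In any state they differ by $O(q)$, so states requiring two or more inversions contribute $O(q^3)$.

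In the remaining state, the ranking used at turn $t-1$ has exchanged $t-1$ and $t$. This state has probability $q+O(q^2)$, and $S=\{t-1,t+1,\dots,n\}$. A ranking of a set containing $t$ needs two inversions to pass over $t-1$. So the human chooses $t-1$ with probability $1-O(q^2)$. The adopter does too if turn $t-1$ was human, since $t$ is then unread. If turn $t-1$ was an adopter's, then $U=S$. In that case the adopter chooses $t+1$ with probability $q+O(q^2)$, and $t-1$ with probability $1-q+O(q^2)$.

Two given turns both belong to adopters with probability $\pi_M=M(M-1)/(k(k-1))$. Therefore
\[
G_M(q,q)=-\pi_MD_2q^2+O(q^3).
\]

For welfare, replace the adopters by humans one at a time, starting from the last turn. At each replacement, the two choice laws, weighted by the state probabilities, differ by total mass $O(q^2)$. At a cost of $O(q^3)$, we may thus treat all later turns as error-free. Choosing $t+1$ instead of $t-1$ then changes the final hired set only if $t=k$. Hence
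\[
W_M(q,q)-W_0=-\pi_Md_2q^2+O(q^3).
\]

\textbf{Conclusion.} Put $x=(k-1)D_1(q-a)/(D_2q^2)$ and $\sigma=D_2q^2/(k(k-1))$. Integrating the derivatives between $a$ and $q$ gives, for all $0\le a\le q$,
\begin{align*}
G_M&=\sigma M\bigl(x-(M-1)+O(q)(x+M-1)\bigr),\\
W_M-W_0&=\sigma M\Bigl(\frac{d_1}{D_1}x-\frac{d_2}{D_2}(M-1)+O(q)(x+M-1)\Bigr).
\end{align*}
For small $q$, adoption is strictly dominant whenever $x\ge k$. Apply Lemma \ref{lem:test} with $x_0=k$, $\kappa=1$, $\delta=O(q)$, $P=1-d_1/D_1<1$ and $Q=1-d_2/D_2$. The sign of $P-Q$ is that of
\[
\frac{d_2}{d_1}-\frac{D_2}{D_1}
=\frac{v_{k-1}-v_k}{v_k-v_{k+1}}-\frac{v_2-v_k}{v_1-v_{k+1}}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:noisy}]
Normalize so that $\sum_iv_i=0$ and $\E[v_i\sgn(j-i)]=2$, where $(i,j)$ is a uniformly random pair of distinct candidates. The latter expectation equals $\frac12\E|v_i-v_j|$. The normalized vectors thus form a compact set, and all errors below are uniform in $v$.

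Put $\alpha=\lambda\beta$ for a constant $\lambda$. Define the \emph{edge} of a turn as the expected difference between the value hired and the average available value. At parameter zero, the conditional edge vanishes in every state. To first order, we may therefore average over the state distribution at $\beta=0$. That distribution is uniform given $s=|S|$ and $u=|U|$.

The derivative at $\theta=0$ of the log-probability of a ranking $\pi$ is $D=\frac12\sum_{a<b}\sgn(\pi_b-\pi_a)$. After averaging over the state, $\pi$ is a uniform sequence of $u$ distinct candidates. The positions occupied by $S$ form an independent uniform $s$-subset of $[u]$. By symmetry,
\[
\E[v_{\pi_c}D]=(u-c)-(c-1)=u+1-2c .
\]
The first position occupied by $S$ has mean $(u+1)/(s+1)$, and the average such position has mean $(u+1)/2$. So the edge at parameter $\theta$ has first-order term
\[
\theta\,(u+1)\frac{s-1}{s+1}.
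\]
A human has $u=n$. An adopter has $u\ge s$, with equality under monoculture.

An edge $e$ lowers the expected average available value by $e/(s-1)$. Welfare is thus a constant plus $n-k$ times the sum of $e/(s-1)$ over the turns. Put $b_s=(n+1)/(s+1)$, and let $s$ range from $n-k+1$ to $n$. We obtain
\begin{align*}
G_M&\ge\frac Mk\,\beta\sum_s(s-1)(\lambda-b_s)-O(\beta^2),\\
W_k-W_0&=(n-k)\,\beta\sum_s(\lambda-b_s)+O(\beta^2).
\end{align*}
Since $b_s$ is strictly decreasing, its average with weights $s-1$ is strictly below its unweighted average. Choose $\lambda$ strictly between the two averages. Then $\lambda>1$, because $b_s\ge1$. For small $\beta$, all gains are positive and $W_k<W_0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:threshold}]
(a) If $\eps\le1/2$, then $\beta\le2\eps$. For small enough $c_k$, Corollary \ref{cor}(a) covers all large $n$, and Lemma \ref{lem:noisy} covers the finitely many others.

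(b) The symbols $\lesssim$ and $\gtrsim$ hide positive constants depending only on $k$. Take $n\eps$ large enough that $n\ge2k$, $n>3\lceil1/\eps\rceil$ and $q^{n-k}\le e^{-n\eps/2}\le1/2$.

Let $v=(1,\dots,1,0)$. Let $\ell(T)=1-F(T)$ be the probability that a human hires candidate $n$. Put $p=q^{n-1}/Z_n$ and $\Lambda=p\phi^{k-1}$. We have $\ell(T)=0$ if $n\in T$. Otherwise, by (M2),
\begin{equation}\label{eq:ell}
\ell(T)=p\sum_{J\subseteq T}\phi^{|J|}\mu(J)\ge p .
\end{equation}
Here $\mu(J)$ is the probability that $J$ fills the top $|J|$ positions of a Mallows ranking of $[n-1]$ with parameter $\beta$. By (M1), $\ell$ is monotone. Its maximum on sets of size $t<k$ is $\ell_t=\ell([t])=q^{n-t-1}/Z_{n-t}$, and
\begin{equation}\label{eq:ellt}
p\phi^t\le\ell_t\le2\Lambda,\qquad \ell_t-p=\ell_tZ_t/Z_n\lesssim\eps\Lambda .
\end{equation}
Define
\[
L_0=\sum_{t<k}\E_0\ell(T_t),\qquad
L(\alpha)=\frac{e^{\alpha k}-1}{e^{\alpha n}-1},\qquad
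\widetilde L(\alpha)=\sum_{t<k}\E\ell(T_t^\alpha).
\]
Then $W_0=k-L_0$, $W_k=k-L(\alpha)$ and $X_k=L_0-\widetilde L(\alpha)$. The function $L$ decreases strictly to zero, and $L(\beta)\ge L_0>0$ by Lemma \ref{lem:compare}. Let $\alpha^*\ge\beta$ solve $L(\alpha^*)=L_0$. We will show that $X_k>0$ on $[\beta,\alpha^*]$.

\textbf{Step 1: $L_0-\widetilde L(\beta)\gtrsim\Lambda q^2\eps^2$.} Apply Lemma \ref{lem:compare} to the human process with $\psi=\ell$. All terms are nonnegative, so we may keep any selection of them. If a hired candidate lies between $i_a$ and $i_b$, Lemma \ref{lem:swap} gives
\[
h_ag_b-h_bg_a\ge\eps h_ag_b/4 .
\]

Suppose $q\le1/2$. Keep $t=k-1$ and $T_{t-1}=[k-3]\cup\{k-1\}$, which has probability at least $\eps^{k-2}q$. Keep $a=1$ and $b=2$, so that $i_a=k-2$ and $i_b=k$. Then $h_1\ge\eps$ and $g_2\ge q\eps$. The term of \eqref{eq:ell} with $|J|=k-1$ shows that the two values of $\ell$ differ by at least $\Lambda\eps^{k-1}(1-q^2)$. Since $\eps\ge1/2$, the product is $\gtrsim\Lambda q^2$.

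Suppose $q>1/2$. Put $R=\lceil1/\eps\rceil$, so that $1/16\le q^R\le1/e$. Keep $t=2$, which is allowed because $k\ge3$. Keep the sets $T_1=\{m\}$ with $R<m\le2R$, which have total probability $\gtrsim1$. Keep $a\le R$ and $2R\le b<3R$, so that $i_a=a<m<i_b=b+1$. Over these ranges,
\[
\sum_ah_a\ge1-q^R,\qquad \sum_bg_b\ge q^{2R}(1-q^R).
\]
The singleton terms of \eqref{eq:ell} show that the two values of $\ell$ differ by at least $p\eps q^R(1-q^R)$. The total is $\gtrsim p\eps^2\gtrsim\Lambda\eps^2$.

\textbf{Step 2: $\alpha^*-\beta\lesssim q\eps/n$.} Note that $L(\beta)=p\sum_{t<k}\phi^t$. If $q\le1/2$, use $\Pr_0(T_t=[t])\ge\eps^k$ and \eqref{eq:ellt} to get $L_0\ge(1-q)^kL(\beta)$. If $q>1/2$, use \eqref{eq:ell} to get
\[
L_0\ge kp(1-L_0)\ge q^k(1-L_0)L(\beta),
\]
where $L_0\le L(\beta)\le\min(1/2,\phi^k-1)$. In both cases, $\log(L(\beta)/L_0)\lesssim q\eps$.

The function $y/(1-e^{-y})$ has derivative at least $1/2$ for $y>0$. Hence
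\[
-\frac{d}{d\alpha}\log L(\alpha)=\frac{n}{1-e^{-\alpha n}}-\frac{k}{1-e^{-\alpha k}}\ge\frac{n-k}2\ge\frac n4,
\]
which proves the claim.

\textbf{Step 3: $\widetilde L'(\alpha)\lesssim\Lambda q$ for $\alpha\ge\beta$.} Fix $t<k$. Let $T=T_t^\alpha$ and $N=\sum_{i\in T}i-t(t+1)/2\ge0$. By (M1),
\[
\frac{d}{d\alpha}\E\ell(T)=\Cov(\ell_t-\ell(T),N)\le\E[(\ell_t-\ell(T))N].
\]
The variable $N$ counts the pairs consisting of a hired candidate and a better unhired one. Each turn passes over at most $q/\eps$ better available candidates in expectation, so $\E N\le kq/\eps$. By \eqref{eq:ell} and \eqref{eq:ellt}, the event $n\notin T$ contributes $\lesssim\Lambda q$.

The event $n\in T$ has probability at most $q^{n-k+1}Z_{k-1}/Z_n\lesssim\eps q^{n-k+1}$, and $N\le kn$. It therefore contributes $\lesssim\Lambda q\cdot n\eps e^{-n\eps/2}\lesssim\Lambda q$.

\textbf{Conclusion.} For some constants $c,C>0$ depending only on $k$, the three steps give
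\[
X_k\ge\Lambda q^2\eps\,(c\eps-C/n)\qquad\text{for }\beta\le\alpha\le\alpha^*.
\]
This is positive once $n\eps$ is large enough. On the same interval $W_k\le W_0$, so $G_k=W_k-W_0-X_k<0$.

By continuity, there is $\alpha_1>\alpha^*$ such that $G_k<0$ throughout $[\beta,\alpha_1]$. Also, $W_k>W_0$ at $\alpha_1$. Both strict inequalities persist for all nearby $v$. For such $v$, monoculture can be a Nash equilibrium with $\alpha>\beta$ only if $\alpha>\alpha_1$. In that case, Lemma \ref{lem:compare} gives $W_k>W_0$.
\end{proof}

\end{document}
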